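# Fusions of First-Order Description Logics without Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Decidability is known to transfer from two description logics to their fusion if the models of both are closed under disjoint unions. This excludes nominals, and with them the logics behind OWL. We prove a transfer theorem for the consistency of ABoxes with respect to TBoxes that needs no such closure. It implies that any two first-order description logics that stay decidable when fused with $\mathcal{ALCOIQ}$ have a decidable fusion.

For first-order logics that have an unlimited supply of names and are interpreted over infinite domains, we give a necessary and sufficient condition for the fusion to be decidable. These logics fall into three levels, and decidability transfers in general exactly when both components are on the lowest level or both are on the highest. The lowest level is essentially the known case. The highest consists of the logics that can force a concept to be a singleton and can force a concept and its complement to be infinite. On this level no complexity bound transfers: two logics of elementary complexity can have a fusion that is as hard as any prescribed decidable problem.

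## 1. Introduction

Description logics (DLs) describe an application domain by concepts, which denote sets, and roles, which denote binary relations. A knowledge base consists of a TBox of concept inclusions and an ABox of assertions about individuals. We call a DL *decidable* if the consistency of its knowledge bases is decidable. Constructors that are harmless separately may cause undecidability together, so one would like a safe way of combining DLs. The *fusion* $L_1\otimes L_2$ is the natural candidate. It offers the constructors of both logics, but each logic may apply them only to its own roles.

Baader, Lutz, Sturm, and Wolter (2002) proved that decidability transfers to the fusion if both components are *local*, that is, if their models are closed under disjoint unions. Nominals, which denote singletons, violate this condition. Baader et al. left this case open and considered a general transfer result for it very unlikely. Nominals have since become standard, for example in $\mathcal{SROIQ}$, the logic underlying OWL 2 (Horrocks, Kutz, & Sattler, 2006). It has also turned out that adding them can make a decidable fixpoint logic undecidable (Bonatti & Peron, 2004). Some hypothesis is therefore needed, and the question is which.

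To see the difficulty, let $I$ be a nominal, $R$ a role of the first component, and $Q$ a role of the second. The inclusions
$$I\sqsubseteq(\le 2\,R.\top),\qquad A\sqsubseteq\exists R^-.I$$
allow at most two instances of $A$, and so they contradict $a:(\ge 3\,Q.A)$. Local logics need only agree on which combinations of concepts are nonempty. With nominals, they must also agree on the cardinalities of these combinations. A decidable logic may relate cardinalities nonlinearly, so one expects to run into Hilbert's tenth problem.

For first-order logics this does not happen, because they cannot require a concept to be finite without bounding it. Their possible cardinality vectors form closed subsets of the space $(\mathbb N\cup\{\infty\})^k$, which is both countable and compact. A common point of two such sets can be found by enumeration, and the absence of one can be detected at a finite threshold. We call a logic *compact* if its sets of cardinality vectors are closed.

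We work with the abstract description systems of Baader et al. and prove the following.

(i) Decidability of consistency with prescribed finite or infinite cardinalities transfers to fusions of compact systems (Theorem 8). Hence two first-order DLs have a decidable fusion if each has a decidable fusion with $\mathcal{ALCOIQ}$ (Corollary 10).

(ii) Call a system *standard* if it is compact, has an unlimited supply of names, and is interpreted over infinite domains. We give a necessary and sufficient condition for the fusion of two standard systems to be decidable (Theorem 13).

(iii) Every standard system has level 0, 1, or 2. Typical examples are $\mathcal{ALC}$, $\mathcal{ALCO}$, and $\mathcal{SROIQ}$, respectively. Any two decidable standard systems of level 2 have a decidable fusion. The same holds on level 0, and it fails for every other pair of levels (Theorem 17).

(iv) Among systems with infinite domains, the class in (i) cannot be enlarged (Theorem 18). Moreover, standard systems of level 2 and elementary complexity can have fusions of arbitrarily high complexity (Theorem 19).

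All results concern reasoning with TBoxes over countable models. For first-order logics, countability is no restriction. We make no transfer claim for finite model reasoning, or for components that are decidable only without TBoxes. The proof of (i) extends an argument from the combination of first-order theories; Section 6 gives the details.

## 2. Description logics

Concepts of $\mathcal{ALCOIQ}$ are built from concept names and nominals using the Boolean operators and the number restrictions $(\ge n\,R.C)$ and $(\le n\,R.C)$. Here $R$ is a role name or the inverse of one, and $\exists R.C$ abbreviates $(\ge 1\,R.C)$. Nominals denote singletons, which need not be distinct. Consistency of $\mathcal{ALCOIQ}$ knowledge bases is decidable (Tobies, 2000).

This logic can prescribe the cardinality of a concept $C$. With new nominals $I,I_1,\dots,I_n$ and a new role $R$, consider the axioms
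$$C\equiv I_1\sqcup\dots\sqcup I_n,\qquad I_j\sqcap I_l\sqsubseteq\bot\quad(j<l),\tag{1}$$
$$I\sqsubseteq C\sqcap(\le 0\,R^-.\top),\qquad C\sqsubseteq\exists R.C,\qquad \top\sqsubseteq(\le 1\,R^-.\top).\tag{2}$$
A countable interpretation can be expanded to a model of (1) iff $C$ has exactly $n$ elements. It can be expanded to a model of (2) iff $C$ is infinite. Indeed, (2) gives an $R$-path in $C$ that starts at $I$ and never repeats an element. Conversely, one takes for $R$ the successor relation of an enumeration of $C$.

## 3. Abstract description systems

We first recall the framework of Baader et al. (2002), and then introduce the condition that will replace locality.

### 3.1 Syntax and semantics

**Definition 1 (Abstract description system).** An *abstract description language* has infinitely many set variables and object variables, a decidable set of binary relation symbols, and a decidable set of function symbols with computable arities. *Terms* are built from set variables using $\neg,\wedge,\vee$ and the function symbols. *Assertions* have the form $t_1\sqsubseteq t_2$, $a:t$, or $R(a,b)$. We write $t_1\equiv t_2$ for a pair of inclusions.

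An *abstract description model* (ADM) consists of a nonempty countable domain $W$, a binary relation on $W$ for each relation symbol, and a function $(2^W)^n\to 2^W$ for each $n$-ary function symbol. An *abstract description system* (ADS) is a language together with a class of ADMs that is closed under isomorphism.

A *model* of a finite set $\Gamma$ of assertions in an ADS $S$ is an ADM of $S$ with an assignment that makes $\Gamma$ true. The assignment maps set variables to subsets of $W$, and the object variables of $\Gamma$ to pairwise distinct elements. These elements are called *named*.

We depart from Baader et al. in two respects. Our domains are countable, and they may be finite. In their setting all object variables are assigned distinct elements, so only infinite ADMs matter. We return to that convention in Section 4.2.

Put $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, with the usual arithmetic and $0\cdot\infty=0$.

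**Definition 2 (Inference problems).** A *cardinality assertion* has the form $|t|=\kappa$ with $\kappa\in\overline{\mathbb N}$. It holds if $t$ has exactly $\kappa$ elements, and it is called *finite* if $\kappa\ne\infty$. An *extended set* is a finite set of assertions and cardinality assertions.

- The *relativized satisfiability problem* asks whether a finite set of assertions has a model. We call $S$ *decidable* if this problem is.
- The *cardinality problem* asks whether an extended set has a model.
- The *finite cardinality problem* is its restriction to extended sets whose cardinality assertions are all finite.

The finite cardinality problem amounts to adding nominals. It also covers conditions $|t|\ge n$, which are expressed by $y\sqsubseteq t$ and $|y|=n$ with a new variable $y$.

### 3.2 Spectra and compactness

For $v\in\overline{\mathbb N}{}^k$ and $m\in\mathbb N$, the *truncation* $v^{(m)}$ replaces each entry by its minimum with $m$. For a set $X$ of vectors, put $X^{(m)}=\{v^{(m)}\mid v\in X\}$. The set $X$ is *closed* if it contains every $w$ such that $w^{(m)}\in X^{(m)}$ for all $m$.

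These are the closed sets of the product topology, where $\overline{\mathbb N}$ is the one-point compactification of $\mathbb N$. The space is compact, so a decreasing sequence of nonempty closed sets has a nonempty intersection. Addition is continuous.

**Definition 3 (Spectrum, compactness).** Let $V$ be a finite set of set variables. A *$V$-type* is a conjunction that contains, for each $x\in V$, exactly one of $x$ and $\neg x$. The *$V$-profile* of a model is the vector that lists the cardinality of each $V$-type. If $V$ contains the set variables of an extended set $\Gamma$, then the *spectrum* $\mathrm{Spec}_S(\Gamma,V)$ is the set of $V$-profiles of the models of $\Gamma$ in $S$.

The ADS $S$ is *compact* if $\mathrm{Spec}_S(\Gamma,V)$ is closed for every finite set $\Gamma$ of assertions and every such $V$.

**Lemma 4.** *In a compact ADS, the spectra of extended sets are closed as well.*

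**Proof.** Replace each assertion $|t|=\kappa$ by $y\equiv t$ with a new variable $y$. The resulting set has a closed spectrum. Intersect it with the closed conditions that the entries of the types in which $y$ is positive sum to $\kappa$. Then forget the new variables. This last map adds up entries and is thus continuous. Its image is the required spectrum, which is therefore compact and hence closed. ❑

### 3.3 Correspondence to description logics

A DL gives rise to an ADS in which concept names are set variables, individuals are object variables, and roles are relation symbols. Each non-Boolean constructor, with its roles and numbers fixed, is a function symbol. For example, $\exists R$ is unary and a nominal is nullary.

**Definition 5.** An ADS is *first-order* if there are

- a first-order theory $T$ with equality in a countable signature,
- a formula $\varphi_R(z,z')$ for each relation symbol $R$, and
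- a formula $\varphi_f(z)$ with $n$ additional unary predicates for each $n$-ary function symbol $f$,

such that its ADMs are exactly those that these formulas define in the countable models of $T$.

All DLs that translate into first-order logic give first-order ADSs, and so do their fusions. By the Löwenheim–Skolem theorem, the restriction to countable models does not affect consistency in these DLs.

**Proposition 6.** *Every first-order ADS is compact.*

**Proof.** Let $w$ be in the closure of $\mathrm{Spec}_S(\Gamma,V)$. Translate $\Gamma$ into first-order logic, with unary predicates for the set variables and distinct constants for the objects, and add $T$. For each type $\tau$ with $w_\tau$ finite, add a sentence saying that $\tau$ has exactly $w_\tau$ elements. For every other $\tau$ and every $m$, add a sentence saying that $\tau$ has at least $m$ elements. Each finite part of this theory holds in any model of $\Gamma$ whose profile has the same truncation as $w$ at a sufficiently large $m$. So the theory has a countable model, and its profile is $w$. ❑

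Conversely, every closed condition $X$ on the cardinalities of finitely many Boolean combinations of unary predicates is first-order axiomatizable. For each $m$, one sentence says that the truncated vector lies in $X^{(m)}$. We will use this to construct examples.

## 4. Fusions of abstract description systems

**Definition 7.** Let $S_1,S_2$ be ADSs with the same variables and disjoint sets of symbols. Their *fusion* $S_1\otimes S_2$ has the symbols of both. Its ADMs are those whose two reducts are ADMs of $S_1$ and $S_2$, respectively. The fusion of countably many copies of $S$ is defined in the same way and is denoted by $S^\omega$.

We first prove the transfer theorem, then determine exactly when a fusion of standard systems is decidable, and finally examine the limits of these results.

### 4.1 The transfer result

**Theorem 8.** *Let $S_1$ and $S_2$ be compact ADSs. Then $S_1\otimes S_2$ is compact. If the cardinality problems for $S_1$ and $S_2$ are decidable, then so is the cardinality problem for $S_1\otimes S_2$.*

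The first step is to split an extended set $\Gamma$ of the fusion. Working from the inside out, replace each subterm $f(t_1,\dots,t_n)$ by a new variable $y$, and give the definition $y\equiv f(t_1,\dots,t_n)$ to the component that owns $f$. Give each assertion $R(a,b)$ to the owner of $R$. The remaining assertions contain only Boolean terms; give them to the first component. This yields sets $\Gamma_1$ and $\Gamma_2$.

Next, choose a new set variable $x_a$ for each object variable $a$ of $\Gamma$, and put
$$\Gamma_i^+=\Gamma_i\cup\{\,a:x_a,\ |x_a|=1\ \mid\ a\text{ occurs in }\Gamma\,\}.$$
The models of $\Gamma_1\cup\Gamma_2$, and those of $\Gamma_1^+\cup\Gamma_2^+$, are the models of $\Gamma$ with the new variables given their intended values.

**Lemma 9.** *Let $V$ contain all set variables of $\Gamma_1^+\cup\Gamma_2^+$, and put $X_i=\mathrm{Spec}_{S_i}(\Gamma_i^+,V)$. Then*
$$\mathrm{Spec}_{S_1\otimes S_2}(\Gamma_1^+\cup\Gamma_2^+,V)=X_1\cap X_2 .$$

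**Proof.** The inclusion from left to right follows by taking reducts. For the converse, take models of $\Gamma_1^+$ and $\Gamma_2^+$ with the same profile. Since their domains are countable, there is a bijection between them that preserves all variables in $V$. It also preserves the objects, because $a$ is the only element of $x_a$ in both models. Transport the second ADM along this bijection. The result is an ADM of $S_2$ on the domain of the first model, and together they form the required model. ❑

**Proof of Theorem 8.** The sets $X_1,X_2$ are closed by Lemma 4. Any spectrum of $\Gamma$ is obtained from $X_1\cap X_2$, for a suitable $V$, by forgetting variables. Hence the fusion is compact.

To decide whether $X_1\cap X_2\ne\emptyset$, run two searches in parallel.

(A) Enumerate all vectors $v$ over $\overline{\mathbb N}$, and accept if $v\in X_1$ and $v\in X_2$. Membership in $X_i$ is tested by adding the assertions $|\tau|=v_\tau$ to $\Gamma_i^+$.

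(B) For $m=1,2,\dots$, compute the finite sets $X_1^{(m)}$ and $X_2^{(m)}$, and reject if they are disjoint. Membership of $u$ in $X_i^{(m)}$ is tested by adding $|\tau|=u_\tau$ where $u_\tau<m$, and $|\tau|\ge m$ where $u_\tau=m$.

Both answers are correct, and (A) stops if $X_1\cap X_2\neq\emptyset$. The sets
$$Y_m=\{w\mid w^{(m)}\in X_1^{(m)}\cap X_2^{(m)}\}$$
are closed and decreasing. Their intersection is $X_1\cap X_2$, because $X_1$ and $X_2$ are closed. If this intersection is empty, then some $Y_m$ is empty, and (B) stops. ❑

The procedure uses the components only as oracles. It therefore also works uniformly for families of systems, for example when role axioms are part of the input. Its hypothesis can be stated without cardinality assertions.

**Corollary 10.** *A compact ADS $S$ has a decidable cardinality problem iff $S\otimes\mathcal{ALCOIQ}$ is decidable. In particular, if $S_1,S_2$ are first-order and both $S_i\otimes\mathcal{ALCOIQ}$ are decidable, then $S_1\otimes S_2$ is decidable.*

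**Proof.** Axioms (1) and (2) reduce the cardinality problem for $S$ to relativized satisfiability in $S\otimes\mathcal{ALCOIQ}$. They also show that $\mathcal{ALCOIQ}$ has a decidable cardinality problem. The remaining claims follow from Proposition 6 and Theorem 8. ❑

### 4.2 A necessary and sufficient condition

The usual DLs have infinitely many role names of each kind, so any axiom can be repeated with new names. We now show that this leaves only three possible reasons for a fusion of compact systems over infinite domains to be decidable.

**Definition 11 (Standard ADS).** An ADS $S'$ is a *fragment* of $S$ if there is a computable map $\rho$ from the symbols of $S'$ to symbols of $S$ of the same kind and arity such that the ADMs of $S'$ are exactly those obtained from ADMs of $S$ by interpreting each symbol $s$ as $\rho(s)$. An ADS $S$ is *standard* if

1. it is compact,
2. $S^\omega$ is a fragment of $S$, and
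3. it has at least one ADM, and all its ADMs are infinite.

For a DL, condition 2 is verified by splitting the role names and nominals into infinitely many groups. If there are role axioms, one provides every finite set of them on infinitely many disjoint groups of names. The fusion of two standard systems is standard, by Theorem 8 and since $(S_1\otimes S_2)^\omega=S_1^\omega\otimes S_2^\omega$.

For a vector $v$, let $v^\infty$ result from replacing each nonzero entry by $\infty$.

**Definition 12 (Levels).** Let $\Gamma$ range over finite sets of assertions, without cardinality assertions.

- $S$ is *inflatable* if $v\in\mathrm{Spec}_S(\Gamma,V)$ always implies $v^\infty\in\mathrm{Spec}_S(\Gamma,V)$.
- $S$ has the *almost finite model property* (AFMP) if every satisfiable $\Gamma$ has a model in which each set variable is finite or cofinite.

A standard ADS has *level 0* if it is inflatable, *level 1* if it is not inflatable but has the AFMP, and *level 2* if it has neither property.

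Local DLs such as $\mathcal{ALC}$ and $\mathcal{SHIQ}$ are inflatable, since one can take countably many disjoint copies of a model. Over infinite domains, $\mathcal{ALCO}$ has level 1: take a finite model with an element that is not a nominal, and add infinitely many copies of this element. By (1) and (2), $\mathcal{ALCOIQ}$ and $\mathcal{SROIQ}$ have level 2.

**Theorem 13.** *Let $S_1$ and $S_2$ be standard ADSs. Then $S_1\otimes S_2$ is decidable iff at least one of the following holds:*

*(a) both components are inflatable and decidable;*

*(b) both have a decidable finite cardinality problem, and $S_1\otimes S_2$ has the AFMP;*

*(c) both have a decidable cardinality problem.*

Necessity rests on the following fact. Any failure of inflatability lets a standard system define nominals. If the AFMP fails as well, the system can also define infinity.

**Theorem 14.** *Let $S$ be a standard ADS and $S'$ any ADS.*

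1. *If $S$ has level 1 or 2, then the finite cardinality problem for $S\otimes S'$ is Turing reducible to relativized satisfiability in $S\otimes S'$.*
2. *If $S$ has level 2, then so is the cardinality problem for $S\otimes S'$.*

The proof is in the appendix. It also shows that $S$ has level 2 iff some satisfiable set of assertions forces a variable to be a singleton, and some satisfiable set forces a variable and its complement to be infinite. Taking for $S'$ the system without symbols and with all domains, we see that Theorem 14 applies to $S$ itself.

Case (a) is the transfer theorem of Baader et al. (2002, Theorem 17), whose argument needs only inflatability. We include it for completeness.

**Lemma 15.** *The fusion of two decidable inflatable ADSs is decidable.*

**Proof.** Split $\Gamma$ into $\Gamma_1,\Gamma_2$ as in Section 4.1, and let $V$ be the set of their set variables. We claim that $\Gamma$ is satisfiable iff there are a set $D$ of $V$-types and a type $\tau_a\in D$ for each object $a$ such that, for $i=1,2$, the set
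$$\Gamma_i\cup\{a:\tau_a\mid a\text{ in }\Gamma\}\cup\{\top\sqsubseteq\textstyle\bigvee D\}\cup\{a_\tau:\tau\mid\tau\in D\}$$
is satisfiable in $S_i$. Here the $a_\tau$ are new objects.

Given a model of $\Gamma_1\cup\Gamma_2$, read off $D$ and the $\tau_a$. Inflating the two reducts, while keeping the assertions $a:\tau_a$, makes room for the $a_\tau$. Conversely, inflate models of the two displayed sets. Each type in $D$ is then infinite in both, and all other types are empty. So some bijection preserves types and objects, and the models can be merged as in Lemma 9. ❑

**Proof of Theorem 13.** Conditions (a) and (c) are sufficient by Lemma 15 and Theorem 8.

Assume (b), and let $\Gamma$ be a finite set of assertions. Search (B) uses only finite cardinality assertions. Restrict search (A) to vectors with exactly one infinite entry. Such a vector is tested by prescribing its finite entries only, because domains are infinite. If $\Gamma$ is satisfiable, then the AFMP gives a model of $\Gamma_1\cup\Gamma_2$ in which every variable is finite or cofinite. This remains so when the singletons $x_a$ are added. The profile then has exactly one infinite entry, and the restricted search finds it.

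Conversely, suppose that the standard system $S=S_1\otimes S_2$ is decidable. Every ADM of $S_i$ expands to an ADM of $S$, so extended sets of $S_i$ have the same spectra in $S_i$ as in $S$. Thus $S_i$ inherits from $S$ both inflatability and the decidability of each problem in Definition 2. If $S$ has level 0, this gives (a). If $S$ has level 1, Theorem 14(1) gives (b). If $S$ has level 2, Theorem 14(2) gives (c). ❑

If one component lacks the AFMP, then so does the fusion, and (b) is impossible. This happens whenever a component contains $\mathcal{ALCIQ}$. In that case the criterion refers to the two components separately.

**Corollary 16.** *Let $S_1$ be a decidable standard ADS of level 2, and let $S_2$ be standard. Then $S_1\otimes S_2$ is decidable iff $S_2\otimes\mathcal{ALCOIQ}$ is. This is always the case if $S_2$ is decidable and of level 2.*

**Proof.** By Theorem 14, every decidable standard system of level 2 has a decidable cardinality problem. Since $S_1$ has level 2, conditions (a) and (b) fail. So the fusion is decidable iff the cardinality problem for $S_2$ is. Now apply Corollary 10. ❑

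### 4.3 The limits of transfer

The examples in this subsection have only nullary function symbols. Given a set $\Gamma$ of assertions, we call the types over the variables *and symbols* occurring in $\Gamma$ its *cells*. Let $h(e)\in\{1,2,\dots,\infty\}$ be the running time of the $e$-th Turing machine on the empty input. One can effectively compare $h(e)$ with any natural number, but one cannot decide whether $h(e)=\infty$.

For a subset $P$ of an infinite domain $W$, put $\mu(P)=\min(|P|,|W\setminus P|)$. Every family of nonempty closed sets $Z\subseteq\overline{\mathbb N}$ *determines* an ADS as follows. It has infinitely many nullary *$Z$-symbols* for each member $Z$ of the family. Its ADMs are all countably infinite structures in which $\mu(P)\in Z$ for every $Z$-symbol $P$. Such a system is first-order and standard.

**Theorem 17.** *Let $i,j\in\{0,1,2\}$. The fusion of any two decidable standard ADSs of levels $i$ and $j$ is decidable iff $i=j=0$ or $i=j=2$. In all other cases there are first-order counterexamples.*

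**Proof.** The positive cases are Lemma 15 and Corollary 16. For the others we construct three systems. As a decidable system of level 2, we use $\mathcal{ALCOIQ}$ over infinite domains.

*Level 0 with level 1 or 2.* Let $K_0$ have symbols $A_{e,l},B_{e,l}$ for $e,l\in\mathbb N$. Its ADMs are the infinite ones that satisfy
$$|B_{e,l}|\le h(e)\cdot|A_{e,l}|\qquad\text{for all }e,l .$$
These conditions are closed and are preserved under countable disjoint unions. So $K_0$ is first-order, standard, and of level 0. To decide satisfiability, it suffices to consider models in which each cell is empty or infinite. There the condition says only that $B_{e,l}$ is empty if $A_{e,l}$ is. Hence $K_0$ is decidable.

However, $\{|A_{e,0}|=1,\ \top\sqsubseteq B_{e,0}\}$ is satisfiable iff $h(e)=\infty$. So the finite cardinality problem for $K_0$ is undecidable. By Theorem 13, the fusion of $K_0$ with any standard system of level 1 or 2 is undecidable.

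*Level 1 with level 1 or 2.* Let $E_1$ be the set of $n\in\mathbb N$ for which $\lfloor\sqrt n\rfloor$ is even, and put $E_2=\mathbb N\setminus E_1$. Both sets contain arbitrarily long intervals. Let

- $K_1$ be determined by $E_1\cup\{\infty\}$ and the intervals $[0,h(e)]$, $e\in\mathbb N$;
- $K_2$ be determined by $E_2\cup\{\infty\}$ and $\{1\}$.

Each system has a symbol for which $\mu$ can be $1$ but not $\infty$, so neither is inflatable.

We show that $K_i$ has the AFMP. Take a model of $\Gamma$ with infinite cells $C_0,\dots,C_r$. Keep $C_0$ and the finite cells. For $l=1,\dots,r$, shrink $C_l$ to a finite subset that contains its named elements. Choose its size $n_l$ so that $[n_l,n_l+s_l]\subseteq E_i$, where $s_l$ is $n_1+\dots+n_{l-1}$ plus the total size of the originally finite cells. All assertions remain true.

Let $P$ be a $Z$-symbol occurring in $\Gamma$. Of $P$ and its complement, consider the set that does not contain $C_0$. If it was finite, then $\mu(P)$ is unchanged. Otherwise $\mu(P)$ was $\infty$, and so $E_i\subseteq Z$. The new value lies in $[n_l,n_l+s_l]$ for the largest $l$ such that this set contains $C_l$, and thus it lies in $Z$. Symbols not occurring in $\Gamma$ can be given any admissible values. This proves the AFMP, and so both systems have level 1.

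Both are decidable. Their satisfiable sets can be enumerated through models with one infinite cell, where every condition $\mu(P)\in Z$ concerns a natural number. Their unsatisfiable sets can be enumerated by the completeness theorem, since their first-order axioms are recursively enumerable.

The cardinality problem for $K_1$ is undecidable, because a $[0,h(e)]$-symbol and its complement can both be infinite iff $h(e)=\infty$. Moreover, $K_1\otimes K_2$ lacks the AFMP: equating a variable $x$ with an $(E_1\cup\{\infty\})$-symbol and with an $(E_2\cup\{\infty\})$-symbol forces $\mu(x)=\infty$. By Theorem 13, $K_1\otimes K_2$ is undecidable, and so is the fusion of $K_1$ with any standard system of level 2. ❑

Next we show that compactness is necessary. A single system tests for both hypotheses of Theorem 8.

**Theorem 18.** *There is a decidable first-order standard ADS $H$ of level 2 such that, for every ADS $S$ whose ADMs are infinite, $S\otimes H$ is decidable iff $S$ is compact and has a decidable cardinality problem.*

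**Proof.** Let $H$ be determined by $\{1\}$, $\{\infty\}$, and the intervals $[h(e),\infty]$, $e\in\mathbb N$. It has level 2. In a model, we may enlarge every cell with at least two elements to an infinite one, since this lowers no value of $\mu$ and preserves the value $1$. Hence it suffices to inspect the finitely many assignments of sizes $0,1,\infty$ to cells, and $H$ is decidable. The direction from right to left now follows from Theorems 14 and 8.

Suppose that $S\otimes H$ is decidable. By Theorem 14, its cardinality problem is decidable, and so is that of $S$. Assume that some $w\notin\mathrm{Spec}_S(\Gamma,V)$ lies in the closure of this spectrum. Given $e$, choose distinct $[h(e),\infty]$-symbols $P_\tau$ and form
$$\Gamma\cup\{\,|\tau|=w_\tau\mid w_\tau<\infty\,\}\cup\{\,P_\tau\sqsubseteq\tau\mid w_\tau=\infty\,\}.$$
The symbol $P_\tau$ can be interpreted inside $\tau$ iff $\tau$ has at least $h(e)$ elements. If $h(e)$ is finite, the set is therefore satisfiable, because $w$ is in the closure. If $h(e)=\infty$, it is not, because any model would have profile $w$. This decides the halting problem, a contradiction. ❑

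For local systems, Baader et al. bound the cost of fusion by one exponential. On level 2 there is no comparable bound. The proof is in the appendix.

**Theorem 19.** *For every decidable set $A\subseteq\mathbb N$ there are first-order standard ADSs $S_1,S_2$ of level 2 such that relativized satisfiability in each is decidable in elementary time, and $A$, coded in binary, reduces in polynomial time to relativized satisfiability in $S_1\otimes S_2$.*

## 5. Fusions of description logics

We now apply Theorem 8. Finite as well as countably infinite interpretations are admitted. A logic with formulas in one free variable is viewed as an ADS by taking each such formula as a function symbol, whose arguments are its unary predicates.

**Theorem 20.** *Every fusion of finitely many systems from the following list, with repetitions and fragments allowed, is decidable:*

1. *$\mathcal{SROIQ}$, with any admissible set of role axioms;*
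2. *two-variable logic with counting and one equivalence relation;*
3. *the $\mu$-calculus with inverse roles, nominals, and the universal role;*
4. *systems of concepts $P_1,\dots,P_l$ subject to finitely many constraints $p(|P_1|,\dots,|P_l|)\le q(|P_1|,\dots,|P_l|)$, where $p,q$ are polynomials with coefficients in $\mathbb N$, evaluated in $\overline{\mathbb N}$.*

**Proof.** We show that each system is compact and has a decidable cardinality problem. Fragments inherit both properties.

The first two are first-order and decidable (Horrocks et al., 2006; Pratt-Hartmann, 2015), and both can express (1) and (2) with new names.

The third is decidable and has the countable model property (Sattler & Vardi, 2001). Regard objects as nominals, and let $c$ be the number of nominals in $\Gamma$. We may add copies of any element that is not a nominal, relating copies exactly as their originals are related. The projection is a two-way bisimulation that respects nominals, and so it preserves all formulas. Thus every entry above $c$ in a profile can be replaced by $\infty$, which implies that spectra are closed. To solve the cardinality problem, express the finite cardinality assertions by (1). Then replace $|t|=\infty$ by the requirement that $t$ contain an element different from all nominals used.

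For the fourth, the truncation of a sum or product at $m$ depends only on the truncations of its arguments. So the constraints have a recursively enumerable first-order axiomatization, with one sentence for each $m$. Unsatisfiable extended sets can therefore be enumerated. Satisfiable ones can be enumerated by listing cardinalities for the cells and positions for the objects. ❑

Item 2 includes nominals, the universal role, and role negation, the three constructors that Baader et al. identify as non-local. Taking the fusion matters here. Two-variable logic with counting and two equivalence relations is undecidable (Pratt-Hartmann, 2015), and so is the unrestricted union of items 1 and 3 (Bonatti & Peron, 2004).

Item 4 shows that $\mathcal{SROIQ}$ remains decidable with constraints such as $|C|=|A|\cdot|B|$. Their spectra are not definable in Presburger arithmetic. Over finite models, satisfiability of such constraints is Hilbert's tenth problem and hence undecidable (Matiyasevich, 1993).

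## 6. Conclusion

Regarding related work on fusions, Baader, Ghilardi, and Tinelli (2006) extended decidability transfer to all classical modal logics, and Ghilardi and Santocanale (2003) treated a shared universal modality and shared nominals. Both papers concern fusions defined by axioms rather than by classes of models, and their methods do not compare cardinalities. Kontchakov, Shkatov, and Wolter (2026) use Diophantine equations to refute transfer for one-variable first-order modal logics with equality.

The closest work comes from the combination of first-order theories. Lemma 9 is in substance the reduction used by Wies, Piskac, and Kuncak (2009) and by Chocron, Fontaine, and Ringeissen (2014) for theories that share sets. Their procedures need explicit descriptions of spectra, for instance in Presburger arithmetic. Theorem 8 needs none.

For theories that share only equality, a spectrum is a set of domain sizes. In this one-dimensional case, the use of compactness and of a test for infinite models is due to Bonacina, Ghilardi, Nicolini, Ranise, and Zucchelli (2006). Przybocki, Toledo, and Zohar (2026) sharpened their result and proved optimality theorems by means of test theories. Theorems 8 and 18 carry these ideas to any number of shared concepts, and our use of running times in examples follows these papers. Pairing a search for models with first-order refutation is classical; Rudolph and Glimm (2010) use it for queries in the presence of nominals and counting.

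To our knowledge, Theorems 13, 14, and 17 have no counterpart in that work. Przybocki et al. find uncountably many different optimal combination theorems. For standard systems, shared concept names and an unlimited supply of roles reduce the picture to three cases, and to two if one component lacks the AFMP.

Two questions remain. One is to classify fusions in which a component is not compact, such as logics that can express finiteness. The other is whether the growth in complexity shown in Theorem 19 can be non-elementary for DLs of independent interest.

## Appendix A. Proofs

### A.1 Proof of Theorem 14

We first construct sets of assertions that play the parts of (1) and (2).

**Lemma 21.** *Let $S$ be compact and not inflatable. Then there are a satisfiable finite set $\Gamma_{\mathrm{one}}$ of assertions, a set variable $x$, and an object variable $b$ such that $x$ denotes $\{b\}$ in every model of $\Gamma_{\mathrm{one}}$.*

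**Proof.** Choose $\Gamma$, $V$, and $v\in\mathrm{Spec}_S(\Gamma,V)$ with $v^\infty\notin\mathrm{Spec}_S(\Gamma,V)$. Let $D$ be the set of types $\tau$ with $v_\tau\ne0$. Let $X$ be the set of vectors in the spectrum that are nonzero exactly on $D$. It is closed and nonempty.

Every nonempty closed subset of $\overline{\mathbb N}$ has a maximum. By maximizing one coordinate after another, we obtain a vector $u\in X$ that is maximal in the componentwise order. Since $u\neq v^\infty$, some $\sigma\in D$ has a finite entry $n=u_\sigma\ge1$.

The sets
$$\{w\in X\mid w\ge u^{(m)}\text{ and }w_\sigma\ge n+1\}\qquad(m\ge n)$$
are closed and decreasing. By maximality of $u$, their intersection is empty. Fix $m\ge n$ for which the set is empty.

Take a model of $\Gamma$ with profile $u$. Name further elements by new object variables until each type $\tau$ has at least $\min(u_\tau,m)$ named elements. Then all $n$ elements of $\sigma$ are named, say by $b_1,\dots,b_n$. Let $\Gamma_{\mathrm{one}}$ consist of

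- $\Gamma$ and $\top\sqsubseteq\bigvee D$;
- $a:\tau$ for each old or new object $a$, where $\tau$ is its type in the chosen model;
- $x\sqsubseteq\sigma$, $\ b_1:x$, and $b_j:\neg x$ for $2\le j\le n$, where $x$ is a new variable.

This set is satisfiable. Let $w$ be the $V$-profile of any of its models. Since objects denote distinct elements, $w\ge u^{(m)}$, and so $w\in X$. By the choice of $m$, we have $w_\sigma=n$. Hence $\sigma$ denotes $\{b_1,\dots,b_n\}$, and $x$ denotes $\{b_1\}$. Put $b=b_1$. ❑

**Lemma 22.** *Let $S$ lack the AFMP. Then there are a satisfiable extended set $\Gamma_{\mathrm{inf}}$ with only finite cardinality assertions and a variable $y$ such that $y$ and its complement are infinite in every model of $\Gamma_{\mathrm{inf}}$.*

**Proof.** Let $\Gamma$ witness the failure of the AFMP, and let $V$ be the set of its set variables. Every vector in $\mathrm{Spec}_S(\Gamma,V)$ has at least two infinite entries. Choose a vector $v$ in it whose set $J$ of infinite coordinates is minimal under inclusion, and choose $\sigma\in J$. Put
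$$\Gamma_{\mathrm{inf}}=\Gamma\cup\{\,|\tau|=v_\tau\mid\tau\notin J\,\}\cup\{y\equiv\sigma\}$$
with a new variable $y$. This set is satisfiable. In each of its models the infinite types form a subset of $J$, and by minimality they form all of $J$. Since $|J|\ge2$, the claim follows. ❑

**Proof of Theorem 14.** Since $S^\omega$ is a fragment of $S$, we may use any number of copies of $S$ in the reductions. We regard the $S$-symbols of the input as belonging to the first copy. All domains are countably infinite, so unused copies can always be interpreted.

*Part 1.* Let $\Delta$ be an extended set with cardinality assertions $|t_1|=n_1,\dots,|t_r|=n_r$, all finite. Let $O$ consist of the objects of $\Delta$ and $n_1+\dots+n_r$ new objects. For each $c\in O$, write $\Gamma_{\mathrm{one}}$ in a new copy of $S$. Rename $b$ to $c$, rename $x$ to a new variable $x_c$, and replace all other variables by new ones. Call the result $\Gamma_c$.

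For each choice of subsets $O_j\subseteq O$ with $|O_j|=n_j$, form a set $\Delta'$ as follows. Replace the $j$-th cardinality assertion of $\Delta$ by $t_j\equiv\bigvee_{c\in O_j}x_c$, and add all the sets $\Gamma_c$. We claim that $\Delta$ is satisfiable iff one of these finitely many sets $\Delta'$ is.

In a model of $\Delta'$, the variables $x_c$ denote distinct singletons, so $\Delta$ holds. Conversely, take a model of $\Delta$ with domain $W$. Assign distinct unnamed elements to the new objects of $O$ so that all elements of all $t_j$ become named. Let $O_j$ be the set of names of the elements of $t_j$. For each $c\in O$ in turn, transport a fixed model of $\Gamma_{\mathrm{one}}$ to $W$. Use a bijection that sends $b$ to the element named $c$, and the other objects to elements that are still unnamed. This is possible because both domains are countably infinite. The sets $\Gamma_c$ use separate symbols and set variables, so we obtain a model of $\Delta'$.

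*Part 2.* Replace each assertion $|t|=\infty$ by $y\sqsubseteq t$ together with $\Gamma_{\mathrm{inf}}$, written in a new copy of $S$ with new variables. In a model of the result, $t$ is infinite.

Conversely, suppose that $t$ is infinite in a model with domain $W$. Choose an infinite subset $Y$ of $t$ such that $W\setminus Y$ is infinite. Transport a fixed model of $\Gamma_{\mathrm{inf}}$ to $W$ by a bijection that maps $y$ onto $Y$ and its objects to unnamed elements. This is possible because all four sets involved are countably infinite. Thus the replacement preserves satisfiability. It leaves only finite cardinality assertions, and Part 1 applies. ❑

Applying Part 1 to $\Gamma_{\mathrm{inf}}$ gives a satisfiable set without cardinality assertions that forces $y$ and its complement to be infinite. Together with Lemma 21, this proves one direction of the description of level 2 given after Theorem 14. The other direction is immediate from Definition 12.

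### A.2 Proof of Theorem 19

Fix a machine that decides $A$, and let $t(i)\ge1$ be its running time on input $i$. Put $c(-1)=1$ and
$$d(i)=t(i)+2c(i-1),\qquad c(i)=d(i)!\,.$$
Let $c_1(i)=c(i)$. Let $c_2(i)=c(i)$ if $i\in A$, and $c_2(i)=2c(i)$ otherwise. The functions $d,c_1,c_2$ are strictly increasing. Put also $c_j(-1)=1$.

For $j=1,2$, let $S_j$ be determined, in the sense of Section 4.3, by $\{1\}$, $\{\infty\}$, and the sets $\{c_j(i)\}$ for $i\in\mathbb N$. The name of a $\{c_j(i)\}$-symbol contains $i$ in binary. Both systems are first-order, standard, and of level 2. Let $P$ be a $\{c_1(i)\}$-symbol of $S_1$ and $P'$ a $\{c_2(i)\}$-symbol of $S_2$. Then $P\equiv P'$ is satisfiable in the fusion iff $i\in A$. This is the reduction.

It remains to decide a set $\Gamma$ of assertions of $S_j$ in elementary time. For each index $i$ occurring in $\Gamma$, treat $c_j(i)$ as an unknown $z_i$. Satisfiability of $\Gamma$ is expressed by an existential Presburger formula in the $z_i$ of elementary size. This formula is a disjunction over the nonempty sets of infinite cells and over the placements of the objects that respect the object assertions. Each disjunct quantifies the sizes of the other cells and states that

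- cells violating an inclusion are empty,
- each cell is large enough for its objects, and
- each symbol has the required value of $\mu$.

In elementary time, we compute an equivalent Boolean combination of linear inequalities and congruences (Oppen, 1978). Let $B\ge2$ exceed all its moduli and the sum of the absolute values of all its coefficients and constants.

Find the least $p$ with $d(p)>B$. Since $p\le B$ and no run of the machine need be followed for more than $B$ steps, this takes elementary time. It also yields the values $c_j(i)\le 2\cdot B!$ for all $i<p$. For $i\ge p$, the number $c_j(i)$ is divisible by every modulus, and
$$c_j(i)\ \ge\ d(i)\,(d(i)-1)\ \ge\ B\,d(i)\ >\ B\,c_j(i-1).$$
Hence every congruence can be evaluated.

For a linear expression, consider the largest index with a nonzero coefficient. If it is below $p$, or if there is none, we know the value of the expression. Otherwise its summand exceeds all the others together in absolute value, and its coefficient determines the sign. So every inequality can be evaluated as well. ❑
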